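# The Fairness-Accuracy Frontier Beyond Expected Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms are often audited with statistics, such as precision or the $F_1$ score, that are not expected losses. What is the fairness-accuracy tradeoff under these statistics? Liang, Lu, and Mu (2022) characterize the frontier when errors are expected losses and unfairness is their absolute difference. We extend their theorem to all semistrictly quasiconvex error measures and all monotone disparity measures, where the feasible set need not be convex. We then determine the exact scope of its two conclusions: (1) group-balance always rules out leveling down if and only if the error measure is semistrictly quasiconvex; (2) the frontier is always connected if and only if the error measure is an increasing transformation of an expected loss and disparity is quasiconvex in expected losses. Finally, we solve their input-design problem for agents with a convex fairness penalty, and determine exactly when such a penalty can only restrict the designer, as they conjectured.

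## 1 Introduction

When journalists reported that the COMPAS risk score had unequal false positive rates across races (Angwin et al., 2016), its vendor answered with a different statistic. Among defendants labeled high-risk, similar shares of Black and white defendants went on to reoffend (Dieterich et al., 2016). The journalists' statistic is linear in the algorithm's decision probabilities. The vendor's is a ratio whose denominator the algorithm controls. Other common statistics, including the $F_1$ score and worst-case error, are also nonlinear.

The main theorem of Liang, Lu, and Mu (2022) describes the fairness-accuracy frontier for linear statistics. If the algorithm's inputs are *group-balanced*, the frontier is an arc joining the two groups' best points, and fairness never justifies *leveling down*, that is, harming one group without helping the other. If the inputs are *group-skewed*, the arc continues to the fairest feasible point. Their proof rests on convexity of the set of feasible errors, which fails for nonlinear statistics even when algorithms can randomize. Which of their conclusions depend on how errors are measured?

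Our first result characterizes the frontier without convexity. We require only that mixing a better outcome into a worse one improves on the worse one. We call such error measures *regular*, and all of the statistics above qualify. Disparity may be measured by any continuous function that grows as the two errors move apart. Under group-balance, the frontier is a single arc, it is the same for every disparity measure, and it involves no leveling down. Under group-skew it has an additional part, which we describe exactly. This part can be disconnected, so that an arbitrarily small tightening of a fairness requirement causes a discrete jump in both groups' errors. For the $F_1$ score, there can be arbitrarily many jumps.

Our second result gives converses. Regularity is necessary for group-balance to rule out leveling down in every problem, so the first result cannot be extended to any other continuous error measure. Connectedness is much more demanding. If the frontier is connected in every problem, the error measure must satisfy the independence axiom of expected utility. In particular, no choice of disparity measure eliminates jumps for precision or $F_1$.

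We then use our characterization to study a designer who controls only the algorithm's inputs, while an agent chooses the algorithm. Liang et al. (2022) leave open the case of an agent who values fairness, and conjecture that such an agent is harder to steer. For any convex fairness penalty, we show that the whole frontier is implementable if and only if its two endpoints satisfy an explicit condition. Read as a set inclusion, the conjecture holds exactly when the fairest point can be implemented with an agent who values only accuracy.

### 1.1 Related Literature

The model, the dominance order, group-balance, and input design are all due to Liang et al. (2022). The expanded version, Liang et al. (2026), allows restricted classes of algorithms, group-dependent losses, and separate losses for fairness and accuracy. It also discusses disparities of the form $|\varphi(e_r)-\varphi(e_b)|$. (Our description follows the May 2024 working paper.) Liu and Molinari (2024), Fallah et al. (2025), and Liu et al. (2026) study estimation of the frontier. In all of this work, errors are expected losses. Our results relate to three further literatures.

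First, ratio statistics appear as fairness criteria in Celis et al. (2019), Baumann et al. (2022), Benger and Ligett (2026), and Wilms and Heitz (2026). These papers find rules that optimize aggregate performance at a given level of fairness. We keep the two groups' errors separate, and ask how the choice of statistic determines the shape of the frontier.

Second, in multicriteria optimization, the efficient set is known to be connected for two linear-fractional objectives (Choo and Atkins, 1982) and for semistrictly quasiconvex objectives (Schaible, 1983; Benoist, 1998). The connectedness in Theorem 1(c) is therefore not new. These results do not describe the fairness-accuracy frontier in our setting, because its third objective, disparity, is generally not quasiconvex in the algorithm. Our converse uses the representation theorem of Herstein and Milnor (1953).

Third, Section 5 uses action recommendations, as in Kamenica and Gentzkow (2011) and Lemma 1 of Liang et al. (2022). Anunrojwong et al. (2022) study receivers whose payoffs are nonlinear in the posterior. Our agent's payoff is instead nonlinear in ex-ante group errors.

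## 2 Framework

### 2.1 Setup and Notation

An individual has a covariate $X\in\mathcal X$, a type $Y\in\mathcal Y$, and a group $G\in\{r,b\}$, where both groups have positive probability. An *algorithm* $f$ assigns a distribution over actions in $\mathcal A$ to each covariate value. The sets $\mathcal X,\mathcal Y,\mathcal A$ are finite. The designer chooses from a nonempty compact convex set $\mathscr F$ of algorithms. We say that algorithms are *unrestricted* if $\mathscr F$ contains all of them.

Let $\mu_g(f)$ be the joint distribution of action and type in group $g$. It is affine in $f$.

*Definition 1.* An *error measure* for group $g$ is a continuous real function $m_g$ on a convex set of distributions containing $\mu_g(\mathscr F)$. The *group $g$ error* is $e_g(f)=m_g(\mu_g(f))$.

*Example 1 (Expected Loss).* Let $m(\mu)=\mathbb E_\mu[\ell(a,y)]$ for a loss function $\ell$. This is the case studied by Liang et al. (2022).

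*Example 2 (Ratios).* With binary actions and types, the false discovery rate is $\mu(y=0\mid a=1)$, or one minus precision. It is defined when all algorithms in $\mathscr F$ accept a positive share of each group. Another ratio is
$$1-F_1=1-\frac{2\mu(a=1,y=1)}{\mu(a=1)+\mu(y=1)}.$$

*Example 3 (Worst Case).* Let $m$ be the maximum of several expected losses, such as the larger of the false positive and false negative rates.

### 2.2 Fairness-Accuracy Preferences

Let $J$ be an interval containing the values of both error measures. We write $e=(e_r,e_b)$ and read vector inequalities coordinatewise.

*Definition 2.* A *disparity measure* is a continuous function $d:J^2\to\mathbb R$ that is strictly decreasing in $e_r$, strictly increasing in $e_b$, and zero when $e_r=e_b$. The *disparity* of $e$ is $|d(e)|$.

Examples are the difference $e_b-e_r$, the log ratio, and the log odds ratio.

*Definition 3.* The *feasible set* is $\mathcal E(X)=\{e(f):f\in\mathscr F\}$. A pair $e$ *dominates* $e'\ne e$ if $e\le e'$ and $|d(e)|\le|d(e')|$. The *frontier* $\mathcal P(X)$ consists of the feasible pairs that no feasible pair dominates.

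A feasible pair $e$ is *efficient* if no other feasible pair satisfies $e'\le e$. Every efficient pair is on the frontier. An inefficient pair on the frontier is an instance of leveling down.

## 3 The Fairness-Accuracy Pareto Frontier

Section 3.1 introduces the properties that govern the frontier, and Section 3.2 characterizes it.

### 3.1 Key Properties: Regularity and Group-Balance

*Definition 4.* A function $m$ on a convex set is *regular* (semistrictly quasiconvex) if
$$m(\mu)<m(\nu)\quad\Longrightarrow\quad m(t\mu+(1-t)\nu)<m(\nu)\quad\text{for all }t\in(0,1).$$

Convex functions are regular, which covers Examples 1 and 3. So is any ratio $N/D$ of affine functions with $D>0$, which covers Example 2. Indeed, the affine function $N-m(\nu)D$ is negative at $\mu$ and zero at $\nu$, and hence negative in between.

Let $R_X$ be the feasible pair that minimizes $e_r$, with ties broken in favor of group $b$. Define $B_X$ symmetrically, and write $G_X$ for the point belonging to group $g$. Monotonicity of $d$ gives $d(B_X)\le d(R_X)$.

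*Definition 5 (Liang et al., 2022).* $X$ is *$r$-skewed* if $d(R_X)>0$ and $d(B_X)\ge0$. It is *$b$-skewed* if $d(B_X)<0$ and $d(R_X)\le0$. Otherwise it is *group-balanced*.

Since $d$ has the sign of $e_b-e_r$, this classification does not depend on $d$.

We also need a notion of lower boundary for a nonconvex set. The feasible set is compact and connected, so $I=d(\mathcal E(X))$ is a compact interval. Of two distinct pairs with the same value of $d$, one is strictly smaller in both coordinates. So for each $\delta\in I$, there is a least feasible pair $Q(\delta)$ with $d=\delta$.

*Definition 6.* The *lower boundary* between $Q(\delta)$ and $Q(\delta')$ is the image under $Q$ of the closed interval with endpoints $\delta$ and $\delta'$. The *fairness optimal point* is $F_X=Q(\delta_F)$, where $\delta_F$ is the element of $I$ nearest to zero.

Write $\delta_R=d(R_X)$ and $\delta_B=d(B_X)$, so that $R_X=Q(\delta_R)$ and $B_X=Q(\delta_B)$. Let $I_X$ be the smallest interval containing $\delta_R$, $\delta_B$, and $\delta_F$.

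### 3.2 Characterization of the Frontier

**Theorem 1.** *Suppose both error measures are regular, and let $d$ be any disparity measure. Then $\mathcal P(X)=Q(I_X)$. That is, the frontier is the lower boundary joining*

*(a) $R_X$ to $B_X$ when $X$ is group-balanced;*

*(b) $G_X$ to $F_X$ when $X$ is $g$-skewed.*

*Moreover:*

*(c) On $[\delta_B,\delta_R]$, the map $Q$ is continuous and its image is the set of efficient pairs.*

*(d) If $X$ is $r$-skewed and $\delta\in[\delta_F,\delta_B]$, then $Q(\delta)\le e$ for every feasible $e$ with $|d(e)|\le\delta$. The $b$-skewed case is symmetric.*

*(e) Every feasible $e$ equals or is dominated by $Q(\delta)$, where $\delta$ is the element of $I_X$ nearest to $d(e)$.*

For expected losses and $d=e_b-e_r$, parts (a) and (b) are Theorem 1 of Liang et al. (2022). Part (d) says that once a cap on disparity is tighter than $\delta_B$, both groups agree on the best way to meet it, and tightening it further raises both errors weakly.

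The following observation replaces convexity. Any feasible pair with $d<\delta_B$ is weakly worse than $B_X$ for both groups. Mixing its algorithm with one that achieves $B_X$ therefore harms neither group, and the mixtures pass through every intermediate value of $d$.

**Corollary 1.** *Suppose both error measures are regular. If $X$ is group-balanced, then the frontier equals the efficient set for every disparity measure. If $X$ is $r$-skewed, then the frontier contains an inefficient pair if and only if $F_X\ne B_X$.*

Thus, under group-balance, designers who disagree about how to measure disparity still agree on which algorithms are worth considering. Under group-skew this is no longer so, and $Q$ can be discontinuous.

*Example 4.* Let $Y$ be uniform on $\{0,1\}$ in both groups. The binary covariate $X$ equals $Y$ in group $r$. In group $b$, it equals $Y$ with probability $3/4$ for each type. Errors are misclassification rates and algorithms are unrestricted, so
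$$\mathcal E(X)=\{(s,\tfrac14+\tfrac s2):0\le s\le1\}.$$
For $d=e_b^2-e_r^2$, we have $d=\frac1{16}+\frac14s(1-3s)$ on this set. The frontier consists of $s=0$ and $s\in(\frac13,\frac12]$. Any reduction of disparity below $1/16$ moves the errors from $(0,\frac14)$ to above $(\frac13,\frac5{12})$.

Jumps also occur under the ordinary difference when errors are nonlinear.

**Proposition 1.** *Let errors be $1-F_1$, let $d=e_b-e_r$, and let algorithms be unrestricted. For every $n\ge1$, there is a population with $n+2$ covariate values whose frontier has at least $n+1$ connected components.*

## 4 The Choice of Measures

We now ask exactly which measures guarantee each feature of the linear theory. Fix a type distribution $\pi$ and a convex set $M$ of distributions on $\mathcal A\times\mathcal Y$ with type marginal $\pi$. Both groups are evaluated by a continuous $m:M\to\mathbb R$, and $d$ is any disparity measure on $J^2$, where $J=m(M)$. A *problem* consists of a population in which both groups have type distribution $\pi$, together with a set $\mathscr F$ whose outcomes $\mu_g(f)$ all lie in $M$.

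**Theorem 2.**

*(a) The frontier equals the efficient set in every group-balanced problem if and only if $m$ is regular.*

*(b) The frontier is connected in every problem if and only if there are a loss function $\ell$ and a continuous, strictly increasing function $\varphi$ on $K=\{\mathbb E_\mu[\ell]:\mu\in M\}$ such that*
$$m(\mu)=\varphi(\mathbb E_\mu[\ell])\quad\text{for all }\mu\in M$$
*and $(s,t)\mapsto|d(\varphi(s),\varphi(t))|$ is quasiconvex on $K^2$.*

The "if" directions do not require equal type distributions. The "only if" directions use restricted sets $\mathscr F$ of the simplest kind, namely randomizations between two deterministic algorithms.

Part (a) excludes some measures in common use. With equally likely types, classifiers with false and true positive rates $(0,\frac12)$ and $(\frac12,1)$ each have Matthews correlation $1/\sqrt3$, while their equal mixture has correlation $1/2$. One minus this correlation is therefore not regular (see Lemma A.1), and under it group-balance does not rule out leveling down.

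To understand part (b), suppose two algorithms each equalize errors, at different levels, but their mixtures do not. Start just next to the more accurate one and move toward the other. Disparity begins near zero, rises, and then falls to zero, so the middle of the path is dominated. Connectedness thus forces mixtures to preserve equality of errors, which is the independence axiom. The ratios in Example 2 violate this axiom, since their level sets are nonparallel lines. They therefore admit disconnected frontiers under every disparity measure.

Part (b) is informative even for expected losses.

**Corollary 2.** *Let $m$ be an expected loss and let $d=\varphi(e_b)-\varphi(e_r)$, where $\varphi$ is continuous on $J$ and has a continuous positive derivative in its interior. The frontier is connected in every problem if and only if $1/\varphi'$ is concave.*

Differences, ratios, and odds ratios correspond to $1/\varphi'(s)=1$, $s$, and $s(1-s)$, so all three yield connected frontiers. Powers $\varphi(s)=s^p$ with $p>1$ fail the condition.

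## 5 Control of Algorithmic Inputs

In this section the nonlinearity is in the preferences of the agent who chooses the algorithm. As in Liang et al. (2022), actions are binary, algorithms are unrestricted, errors are expectations of a common loss, and $d=e_b-e_r$.

### 5.1 Input Design with a Fairness-Minded Agent

The designer chooses a garbling $T$ of $X$. The agent then commits to an algorithm based on $T$ that minimizes
$$w(e)+\kappa(d(e)),\qquad\text{where } w(e)=\alpha_re_r+\alpha_be_b .$$
The weights are nonnegative and sum to one. The *penalty* $\kappa:\mathbb R\to\mathbb R$ is convex and even. This includes linear and quadratic penalties, as well as the Rawlsian agent, for whom $\alpha_r=\alpha_b$ and $\kappa(\delta)=|\delta|/2$.

Let $\mathcal E^*_\kappa(X)$ be the set of pairs that are optimal for the agent under some garbling, and let $\mathcal P^*_\kappa(X)$ consist of the pairs that are undominated within this set. Write $z^a$ for the errors from always taking action $a$, and write $\partial\kappa$ for the subdifferential. Define $H_\kappa$ as the set of pairs $e$ for which some $k\in\partial\kappa(d(e))$ satisfies
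$$w(e)+k\,d(e)\le w(z^a)+k\,d(z^a)\quad\text{for both }a\in\{0,1\}.\tag{1}$$
In words, $e$ is at least as good as both constant actions at the agent's marginal price of disparity at $e$. The set $H_0$ is a halfspace, but $H_\kappa$ need not be convex.

**Theorem 3.** *For every penalty $\kappa$,*
$$\mathcal E^*_\kappa(X)=\mathcal E(X)\cap H_\kappa\qquad\text{and}\qquad\mathcal P^*_\kappa(X)=\mathcal P(X)\cap H_\kappa,$$
*and the latter set is nonempty and connected. Moreover:*

*(a) For group-balanced $X$, we have $\mathcal P^*_\kappa(X)=\mathcal P(X)$ exactly when $R_X,B_X\in H_\kappa$.*

*(b) For $g$-skewed $X$, we have $\mathcal P^*_\kappa(X)=\mathcal P(X)$ exactly when $G_X,F_X\in H_\kappa$.*

The case $\kappa=0$ gives Lemma 1 and Theorem 2 of Liang et al. (2022). The new difficulty is that the price $k$ changes along the frontier. We show that the price at an intermediate point lies between two other prices at which (1) holds there: the agent's price at an endpoint, and the price given by the slope of the frontier.

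### 5.2 Do Fairness Concerns Restrict the Designer?

We formalize the conjecture of Liang et al. (2022, Section 6) as the claim that adding a penalty never makes a new frontier point implementable.

**Proposition 2.** *$\mathcal P^*_\kappa(X)\subseteq\mathcal P^*_0(X)$ for every penalty $\kappa$ if and only if $F_X\in H_0$. In particular, the inclusion holds when the groups have the same type distribution.*

With unequal base rates, the inclusion can be reversed.

*Example 5.* Let $X$ be constant, let errors be misclassification rates, and let $\mathbb P(Y=1\mid G)$ be $0.1$ in group $r$ and $0.3$ in group $b$. The frontier is the segment from $(0.1,0.3)$ to $(0.5,0.5)$. With equal weights and no penalty, only the first endpoint is implementable. With $\kappa(\delta)=\frac32|\delta|$, every point of the segment is optimal for the agent, so the whole frontier is implementable.

## 6 Extensions

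**Deterministic algorithms.** The proof of Theorem 1 uses only that $e_r$ and $e_b$ are continuous regular functions on a compact convex set. It therefore applies without randomization to parametric predictors whose risks are continuous and convex on a compact convex parameter set.

**More than two actions.** Theorems 1 and 2 allow any finite action set. Our proof of Theorem 3 requires two actions, and it assumes that the agent commits before observing $T$. We do not resolve the input-design problem without these assumptions.

**More than two groups.** With groups $1,\dots,n$, say that an error vector dominates another if it is distinct, weakly smaller, and has weakly smaller disparity $|d(e_g,e_{g'})|$ for all $g<g'$.

**Proposition 3.** *Theorem 2(b) holds for every fixed number $n\ge2$ of groups.*

## A Proofs for Results in Main Text

Arguments "by symmetry" exchange the two groups and reverse the sign of $d$.

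### A.1 Preliminaries

The first lemma is standard (Karamardian, 1967).

**Lemma A.1.** *A continuous regular function is quasiconvex.*

*Proof.* It suffices to rule out $m(\mu)=m(\nu)<m(\omega)$ with $\omega$ between $\mu$ and $\nu$. In that case, choose $\omega'$ between $\mu$ and $\omega$ with $m(\nu)<m(\omega')<m(\omega)$. Since $\omega$ lies strictly between $\nu$ and $\omega'$, regularity gives $m(\omega)<m(\omega')$, a contradiction. □

**Lemma A.2.** *Suppose both error measures are regular, and let $e$ be feasible. If $d(e)\le\delta\le\delta_B$ or $\delta_R\le\delta\le d(e)$, then $Q(\delta)\le e$.*

*Proof.* By symmetry, consider the first case and write $B=B_X$. We have $e_b\ge B_b$. If $e_r<B_r$, then $d(e)>\delta_B$, which is false. So $B\le e$. Mix an algorithm achieving $e$ with one achieving $B$. By Lemma A.1, every mixture has errors at most $e$. By continuity, some mixture has errors $e'$ with $d(e')=\delta$. Then $Q(\delta)\le e'\le e$. □

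### A.2 Proofs of Theorem 1 and Corollary 1

Write $R=R_X$ and $B=B_X$. We will use the following consequence of the definition of $\delta_F$: if $I$ contains a number greater than $\delta_F$, then $\delta_F\ge0$.

*Part (c).* Let $p$ be efficient. Then $p=Q(d(p))$. Since $p_r\ge R_r$, efficiency forces $p_b\le R_b$, and so $d(p)\le\delta_R$. Symmetrically, $d(p)\ge\delta_B$.

Conversely, let $\delta\in[\delta_B,\delta_R]$, and suppose a feasible $e\ne Q(\delta)$ satisfies $e\le Q(\delta)$. Then $d(e)\ne\delta$, and by symmetry we may assume $d(e)>\delta$. Some mixture of algorithms for $e$ and $B$, with positive weight on the latter, has errors $e'$ with $d(e')=\delta$. Thus $e'\ge Q(\delta)\ge e$. If $B_b<e_b$, regularity would give $e'_b<e_b$. Hence $B_b=e_b$, and the tie-breaking rule gives $B_r\le e_r$. But then $\delta_B\ge d(e)>\delta$, a contradiction. So $Q(\delta)$ is efficient.

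Distinct efficient pairs are ranked oppositely by the two coordinates. Hence $Q_r$ is decreasing and $Q_b$ is increasing on $[\delta_B,\delta_R]$. A one-sided limit $q$ of $Q$ at $\delta$ is feasible and satisfies $d(q)=\delta$ and $(q_r-Q_r(\delta))(q_b-Q_b(\delta))\le0$. Distinct pairs with the same value of $d$ are strictly ordered, so $q=Q(\delta)$.

*Part (d)* follows from Lemma A.2.

*Part (e).* If $d(e)\in I_X$, the claim follows from the definition of $Q$. Otherwise, by symmetry, suppose $d(e)>\delta:=\max I_X$. Then $d(e)>\delta_F$, so $\delta\ge\delta_F\ge0$ and $Q(\delta)$ has smaller disparity than $e$. Also $\delta\ge\delta_R$, so Lemma A.2 gives $Q(\delta)\le e$.

*The frontier.* Part (e) gives $\mathcal P(X)\subseteq Q(I_X)$. For the reverse inclusion, take $\delta\in I_X$. If $\delta\in[\delta_B,\delta_R]$, then $Q(\delta)$ is efficient and hence undominated. Otherwise, by symmetry, $\delta_F\le\delta<\delta_B$, and so $\delta\ge0$. A feasible pair $e$ dominating $Q(\delta)$ would have $d(e)\le\delta$. Lemma A.2 would then give $e\ge Q(\delta)$, which is incompatible with domination.

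Finally, under group-balance we have $\delta_B\le\delta_F=0\le\delta_R$. Under $r$-skew we have $0\le\delta_F\le\delta_B\le\delta_R$, and $b$-skew is symmetric. This proves (a) and (b). Corollary 1 follows from (a)–(c), because $Q$ is injective. □

### A.3 Proof of Proposition 1

We use the coordinates $u_g=2/(1-e_g)$, which are increasing in the errors. In these coordinates, $d=2(1/u_r-1/u_b)$.

For $i=0,\dots,n$, define $u^i$ by
$$u^i_r=3+\frac in,\qquad\frac1{u^i_r}-\frac1{u^i_b}=\frac1{12}-i\epsilon .$$
Thus $u^0=(3,4)$. Let $L_i$ be the line through $u^{i-1}$ and $u^i$. For small $\epsilon>0$:

1. the slopes of $L_1,\dots,L_n$ are positive and strictly increasing;
2. the point $(2,1)$ lies strictly below every $L_i$;
3. $d>1/6$ at the midpoint of each segment $[u^{i-1},u^i]$.

These are strict inequalities, so it suffices to check them at $\epsilon=0$. The points then lie on the graph of the increasing, strictly convex function $s\mapsto12s/(12-s)$, on which $d=1/6$. This gives properties 1 and 3. The graph lies above its tangent at $(4,6)$, whose slope is $9/4$, and each $L_i$ has a smaller slope. So $L_i$ has height at least $6-2\cdot\frac94=\frac32$ at $s=2$, which gives property 2.

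Fix such an $\epsilon$ with $n\epsilon<1/12$. Let $\gamma:[3,4]\to[4,6]$ be the convex piecewise linear function through the points $u^i$. Define a population by normalizing the following masses. Each entry lists the masses of types $1$ and $0$, in that order.

| Covariate value | Group $r$ | Group $b$ |
|---|---|---|
| $0$ | $(1,\ 1)$ | $(1,\ 0)$ |
| $i=1,\dots,n$ | $(0,\ u^i_r-u^{i-1}_r)$ | $(0,\ u^i_b-u^{i-1}_b)$ |
| $*$ | $(0,\ 0)$ | $(2,\ 10)$ |

Accepting exactly the values $0,\dots,i$ yields $u^i$. We claim that
$$\text{every feasible }u\text{ with }u_r\le4\text{ has }u_r\ge3\text{ and }u_b\ge\gamma(u_r).\tag{A.1}$$
Let $\theta$, $f_j$, and $\eta$ be the acceptance probabilities at $0$, $j$, and $*$. Since $u_r$ is finite, $\theta>0$. With $v=\sum_jf_j(u^j-u^{j-1})$, we have
$$u_r=2+\frac{1+v_r}\theta\ge3,\qquad u_b=\frac{3+\theta+v_b+12\eta}{\theta+2\eta}.$$
By property 1, the point $u'=u^0+v$ lies weakly above every $L_i$. Indeed, its height above $L_i$ is minimized by taking $f_j=1$ for $j\le i$ and $f_j=0$ otherwise. If $\eta=0$, then $u=u'+(\theta^{-1}-1)(u'-(2,1))$. By property 2, this point also lies weakly above every $L_i$, so $u_b\ge\gamma(u_r)$. A positive $\eta$ leaves $u_r$ unchanged and replaces $u_b$ by a weighted average of its former value and $6$. This proves (A.1).

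For $c>0$, the set $\{u>0:1/u_r-1/u_b\ge c\}$ is convex, since it is the epigraph of $s/(1-cs)$ on $(0,1/c)$. For $c=\frac1{12}-i\epsilon$, this set contains $u^i$, and its interior contains $u^0,\dots,u^{i-1}$. Hence $d>d(u^i)>0$ on the graph of $\gamma$ strictly to the left of $u^i$. By (A.1), every feasible $u\ne u^i$ with $u_r\le u^i_r$ has greater disparity than $u^i$. So every $u^i$ is on the frontier.

On the other hand, by (A.1) and property 3, any feasible point with $u_r=(u^{i-1}_r+u^i_r)/2$ is dominated by $u^0$. The $n+1$ points $u^i$ therefore lie in different components. □

### A.4 Proof of Theorem 2

Call $h:[0,1]\to\mathbb R$ a *section* of $m$ if $h(t)=m((1-t)\mu+t\nu)$ for some $\mu,\nu\in M$. Reversing a section, or restricting it to a subinterval and rescaling, gives another section.

**Lemma A.3.** *For any sections $h_r,h_b$, some problem has feasible set $\{(h_r(t),h_b(t)):t\in[0,1]\}$.*

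*Proof.* Let $h_g$ come from $\mu_g,\nu_g\in M$. Take $X=(A_0,A_1)\in\mathcal A^2$, where $(A_0,Y)\sim\mu_g$ and $(A_1,Y)\sim\nu_g$ in group $g$. This is possible because $\mu_g$ and $\nu_g$ have the same type marginal. Let $\mathscr F$ consist of the algorithms that choose $A_1$ with probability $t$ and $A_0$ otherwise. □

**Lemma A.4.** *If $m$ is not regular, it has a section with $h(1)<h(0)\le h(t)$ for all $t\in[0,\frac12]$.*

*Proof.* Some section has $h(1)<h(0)\le h(t_0)$ with $t_0\in(0,1)$. We may assume that $h\ge h(0)$ on $[0,t_0]$. If not, choose $t_1<t_0$ and a level $c$ with $\max\{h(t_1),h(1)\}<c<h(0)$. Let $s$ be the last point of $[t_1,t_0]$ at which $h=c$, and restrict $h$ to $[s,1]$.

Now $\tau=\inf\{t:h(t)<h(0)\}$ is positive. Choose $t_2<2\tau$ with $h(t_2)<h(0)$, and restrict $h$ to $[0,t_2]$. □

**Lemma A.5.** *If $d$ is a disparity measure and $D=|d|$ is quasiconvex, then $D$ is regular.*

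*Proof.* Suppose $D(u)<D(v)\le D(p)$ for some $p$ strictly between $u$ and $v$. Quasiconvexity forces $D=D(v)>0$ on $[p,v]$. Thus $d$ is constant on $[p,v]$, and the segment is not parallel to an axis. After moving $u$ slightly toward $p$, we may assume that $u$ is interior to $J^2$.

Now shift $u$ vertically by a small amount with the sign of $d(v)$, keeping $v$ fixed. We still have $D(u)<D(v)$. The corresponding shift of $p$ raises its disparity strictly above $D(v)$, contradicting quasiconvexity. □

**Part (a).** Sufficiency follows from Corollary 1. If $m$ is not regular, take $h$ from Lemma A.4 and consider the problem with feasible pairs $e(t)=(h(t),h(1-t))$. This set is symmetric about the diagonal. So $B_X$ is the mirror image of $R_X$, and the problem is group-balanced.

The pair $e(\frac12)$ is on the diagonal, so $F_X=(s,s)$ for some $s$. As the least feasible pair with zero disparity, $F_X$ is on the frontier. Every feasible pair has a coordinate of at least $h(0)$, so $s\ge h(0)$. The feasible pair $e(1)=(h(1),h(0))$ then shows that $F_X$ is inefficient.

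**Part (b), sufficiency.** Applying $\varphi^{-1}$ to both coordinates is a homeomorphism, and it preserves dominance once $d$ is replaced by $d(\varphi(\cdot),\varphi(\cdot))$. We may therefore assume that errors are expected losses and that $|d|$ is quasiconvex. Then $\mathcal E(X)$ is convex.

By Theorem 1 and symmetry, it suffices to show that $Q$ is continuous on $[\delta_F,\delta_B]$ when $0\le\delta_F<\delta_B$. By Theorem 1(d), $Q$ is nonincreasing on this interval. A right limit at $\delta$ is feasible, has $d=\delta$, and is at most $Q(\delta)$, so it equals $Q(\delta)$.

Let $q\ge Q(\delta)$ be the left limit at $\delta>\delta_F$. By Lemma A.5, the feasible pair $p_t=(1-t)Q(\delta)+tF_X$ has disparity in $[\delta_F,\delta)$ for $t\in(0,1)$. Theorem 1(d) gives $p_t\ge Q(|d(p_t)|)\ge q$. Letting $t\to0$ yields $q=Q(\delta)$.

**Part (b), necessity.** Suppose the frontier is connected in every problem.

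*Step 1. If two sections $h_r,h_b$ agree at $0$ and $1$ and nowhere in between, then $h_r(0)=h_r(1)$.*

Suppose not. After reversing both sections if necessary, there is a level $c$ with $h_r(0)<c<h_r(1)$. Write $e(t)=(h_r(t),h_b(t))$ and $\lambda(e)=\min\{e_r,e_b\}$. The set $\{t:\lambda(e(t))=c\}$ is a compact subset of $(0,1)$, so disparity is at least some $\eta>0$ on it. Choose $\epsilon>0$ so small that $e(\epsilon)$ has both errors below $c$ and disparity below $\eta$.

Consider the problem with feasible set $e([\epsilon,1])$. Every feasible pair with $\lambda=c$ is dominated by $e(\epsilon)$. But the frontier contains $R_X$, where $\lambda<c$. It also contains $e(1)$, the only feasible pair with zero disparity, where $\lambda>c$. So the frontier is disconnected, a contradiction.

*Step 2. Both $m$ and $-m$ are regular.*

The property in Step 1 holds for $m$ if and only if it holds for $-m$, so it suffices to deduce regularity from this property. Suppose $m$ is not regular, and take $h$ from Lemma A.4. Let $\sigma<1$ be the last point at which $h=h(0)$, and set
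$$h_b(t)=h(t),\qquad h_r(t)=h(\sigma+t(1-\sigma)).$$
These sections agree at $0$ and $1$. We have $h_r<h(0)$ on $(0,1]$ and $h_b\ge h(0)$ on $[0,\frac12]$. So there is a first $t^*>0$ at which they agree, and their common value there is below $h(0)$. Their restrictions to $[0,t^*]$ contradict Step 1.

By Lemma A.1 applied to $m$ and $-m$, any section with equal values at its two ends is now constant.

*Step 3. The measure $m$ is an increasing transformation of an expected loss.*

Let $m(\mu)=m(\nu)$ and $\rho\in M$. The sections from $\mu$ to $\rho$ and from $\nu$ to $\rho$ agree at $0$ and $1$. Suppose they differ somewhere, and take a maximal open interval on which they differ. By Step 1, each takes the same value at both ends of this interval. By Step 2, both are constant on it, and hence equal. This contradiction shows that
$$m(\mu)=m(\nu)\quad\Longrightarrow\quad m(\tfrac12\mu+\tfrac12\rho)=m(\tfrac12\nu+\tfrac12\rho).$$

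Herstein and Milnor (1953) prove that a complete, transitive, mixture-continuous order on a convex set has an affine representation whenever indifference is preserved by equal mixtures with any third element. The order induced by $m$ satisfies these conditions. So $m=\varphi\circ L$ with $L$ affine and $\varphi$ strictly increasing. An affine function on $M$ extends to the whole simplex, so $L(\mu)=\mathbb E_\mu[\ell]$ for some $\ell$. Since $\varphi$ maps the interval $K$ onto the interval $J$, it is continuous.

*Step 4. For any such representation, $|d(\varphi(\cdot),\varphi(\cdot))|$ is quasiconvex.*

Change coordinates as in the proof of sufficiency, and write $D=|d|$ for the disparity on $K^2$. By Lemma A.3, every segment in $K^2$ is the feasible set of some problem.

If $D$ is not quasiconvex, continuity gives a segment $[u,v]$ and a level $c>0$ such that $D=c$ at its ends and $D>c$ in between. The sign of $d$ is constant on the segment, so $d(u)=d(v)$. We may therefore label the ends so that $u$ is strictly below $v$ in both coordinates.

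Take $p$ strictly between $u$ and $v$, and then $u'$ strictly between $u$ and $p$ with $D(u')<D(p)$. In the problem with feasible set $[u',v]$, the pair $u'$ is efficient and $v$ uniquely minimizes disparity. Both are on the frontier, while $p$ is dominated by $u'$. So the frontier is disconnected, a contradiction. □

### A.5 Proof of Corollary 2

By Step 4 and the sufficiency argument above, we must show that $D(s,t)=|\varphi(t)-\varphi(s)|$ is quasiconvex if and only if $v=1/\varphi'$ is concave. By continuity, it suffices to work in the interior of $J$.

Suppose $D$ is quasiconvex. At the points $(s,s+\epsilon v(s))$ and $(s',s'+\epsilon v(s'))$, it equals $\epsilon+o(\epsilon)$ as $\epsilon\downarrow0$. At their midpoint, it equals
$$\epsilon\cdot\frac{v(s)+v(s')}{2\,v((s+s')/2)}+o(\epsilon).$$
The fraction is therefore at most one. So the continuous function $v$ is midpoint concave, and hence concave.

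Conversely, suppose $v$ is concave. We have $D(s,t)=|t-s|/V(s,t)$, where
$$V(s,t)=\left(\int_0^1\frac{d\lambda}{v(s+\lambda(t-s))}\right)^{-1}=\min_{\rho:\,\int_0^1\rho=1}\int_0^1\rho(\lambda)^2\,v(s+\lambda(t-s))\,d\lambda$$
by the Cauchy–Schwarz inequality. As a minimum of concave functions, $V$ is concave. So $\{D\le c\}=\{|t-s|-cV(s,t)\le0\}$ is convex for every $c\ge0$. □

### A.6 Proof of Theorem 3

*The feasible set.* Suppose $e$ is optimal for the agent given $T$. The pairs attainable from $T$ form a convex subset of $\mathcal E(X)$ that contains $z^0$ and $z^1$. At a minimizer of a finite convex function over a convex set, some subgradient has a nonnegative inner product with every feasible direction (Rockafellar, 1970, Theorem 27.4). Applying this to the directions $z^a-e$ gives (1).

Conversely, suppose $e=e(f)$ satisfies (1) with $k\in\partial\kappa(d(e))$. Let $T$ be the action drawn by $f$. An algorithm based on $T$ changes recommendation $1$ into $0$ with some probability $s$, and $0$ into $1$ with some probability $t$. Its errors are affine in $(s,t)$, and therefore equal
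$$e'=e+s(z^0-e)+t(z^1-e).$$
By the subgradient inequality and (1),
$$w(e')+\kappa(d(e'))-w(e)-\kappa(d(e))\ge w(e'-e)+k\,d(e'-e)\ge0.$$
So following the recommendation is optimal. Hence $\mathcal E^*_\kappa(X)=\mathcal E(X)\cap H_\kappa$.

*The frontier.* Let $\psi(\delta)=w(Q(\delta))$. This is the minimum of $w$ over feasible pairs with $d=\delta$. Since $\mathcal E(X)$ is a convex polygon, $\psi$ is convex and piecewise linear. Let
$$I_\kappa=\{\delta\in I:Q(\delta)\in H_\kappa\}.$$
The agent's objective weakly falls when a pair is replaced by one that dominates it. By Theorem 1(e), $\psi+\kappa$ therefore has a minimizer $\delta_\kappa\in I_X$. Revealing $X$ implements $Q(\delta_\kappa)$, so $\delta_\kappa\in I_\kappa$.

**Lemma A.6.** *$I_\kappa$ is an interval.*

*Proof.* By symmetry, it suffices to show that $\delta_\kappa<\delta'<\delta$ and $\delta\in I_\kappa$ imply $\delta'\in I_\kappa$. Let $k\in\partial\kappa(\delta)$ satisfy (1) at $Q(\delta)$. Choose $k'\in\partial\kappa(\delta')$ and $j\in\partial\psi(\delta')$. Convexity of $\kappa$ gives $k'\le k$. Also, $j+k'$ is a subgradient of $\psi+\kappa$ to the right of a minimizer, so it is nonnegative. Thus $-j\le k'\le k$.

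For each $a$, consider the inequality
$$\psi(\delta')+t\delta'\le w(z^a)+t\,d(z^a).$$
It holds at $t=-j$, because $w(z^a)\ge\psi(d(z^a))\ge\psi(\delta')+j(d(z^a)-\delta')$. It holds at $t=k$ by (1), because
$$\psi(\delta)+k\delta-\psi(\delta')-k\delta'\ge(j+k)(\delta-\delta')\ge0.$$
Both sides are affine in $t$, so it holds at $t=k'$. Hence $\delta'\in I_\kappa$. □

Clearly $\mathcal P(X)\cap H_\kappa\subseteq\mathcal P^*_\kappa(X)$. For the reverse inclusion, take $e\in\mathcal E^*_\kappa(X)$. Lowering $w$ at a fixed value of $d$ preserves (1), so $d(e)\in I_\kappa$. The element $\delta$ of $I_X$ nearest to $d(e)$ lies between $d(e)$ and $\delta_\kappa$, so $\delta\in I_\kappa$ by Lemma A.6. By Theorem 1(e), $e$ equals or is dominated by $Q(\delta)\in\mathcal P(X)\cap H_\kappa$. Therefore
$$\mathcal P^*_\kappa(X)=\mathcal P(X)\cap H_\kappa=Q(I_X\cap I_\kappa).$$
This set is nonempty, and it is connected because $Q(\delta)=(\psi(\delta)-\alpha_b\delta,\ \psi(\delta)+\alpha_r\delta)$ is continuous. It equals $\mathcal P(X)$ exactly when the interval $I_\kappa$ contains both endpoints of $I_X$. This gives (a) and (b). □

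### A.7 Proof of Proposition 2

We keep the notation of Section A.6. If $\kappa(\delta)=c|\delta|$ with $c$ greater than the Lipschitz constant of $\psi$, then $\delta_F$ minimizes $\psi+\kappa$. So $F_X\in\mathcal P^*_\kappa(X)$, and the inclusion requires $F_X\in H_0$.

Conversely, suppose $F_X\in H_0$. Then the interval $I_0$ contains both $\delta_F$ and a minimizer $\delta_0$ of $\psi$. Take any penalty $\kappa$ and any $\delta\in I_\kappa$, and let $k\in\partial\kappa(\delta)$ satisfy (1) at $Q(\delta)$. We show that $\delta\in I_0$.

This is immediate if $\delta$ lies between $\delta_F$ and $\delta_0$. Otherwise, by symmetry, $\delta>\max\{\delta_F,\delta_0\}$. Then $\delta>0$, and so $k\ge0$. If $d(z^a)\le\delta$, then (1) gives $w(z^a)\ge\psi(\delta)$. If $d(z^a)>\delta$, then $w(z^a)\ge\psi(d(z^a))\ge\psi(\delta)$, because $\psi$ is nondecreasing to the right of $\delta_0$. Hence $\delta\in I_0$, and the inclusion follows from Theorem 3.

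Finally, equal type distributions give $d(z^a)=0$. Then $F_X=Q(0)\le z^a$ for both actions, so $F_X\in H_0$. □

### A.8 Proof of Proposition 3

Given a two-group problem, let group $1$ be group $r$ and let the other groups be copies of group $b$. The resulting frontier is homeomorphic to the original one. Necessity therefore follows from Theorem 2(b).

For sufficiency, pass to expected-loss coordinates. Each error is affine in $f$, and by Lemma A.5 each pairwise disparity is continuous and regular in $f$. Benoist (1998) proves that when finitely many continuous, semistrictly quasiconvex objectives are minimized over a compact convex subset of Euclidean space, the set of Pareto-minimal objective vectors is connected. The frontier is the projection of this set onto the error coordinates, so it is connected. □
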